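# Optimal patience at full occupancy: the same recovery time in mean field and in dimensions $d\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** $N$ agents occupy the $N$ sites of a graph. At each step, every agent who shares a site stays with probability $p$ and otherwise moves to a random neighbor. We displace one agent at random from the perfect allocation and ask which patience $p\in[N^{-1/2},1)$ restores it fastest. We prove that the least mean recovery time is $(0.2232\ldots+o(1))N^2$. The constant is the same on the complete graph, on the periodic lattice of every dimension $d\ge2$, and on all vertex-transitive graphs satisfying a spectral condition. The geometry enters only the optimal patience, $1-p\sim4.986\ldots G/N$, where $G$ is the diagonal Green function of the random walk. The result extends, with other constants, to any fixed number of displaced agents.

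## I. Introduction

Agents who compete for resources without communicating can often settle sooner by waiting longer. A simple setting for this effect is the Kolkata Paise Restaurant problem [1], in which $N$ agents repeatedly choose among $N$ restaurants that serve one person each.

Ghosh, De Martino, Chatterjee, Marsili and Chakrabarti [2] studied a version with $gN$ agents, in mean field and on lattices. In their model B, an agent in a crowded restaurant stays with probability $p$. A mean field stability analysis gave them a critical density $(1+p)/2$ and a faster-is-slower effect: the relaxation time is smallest at $p=g$, where it equals $-1/\log[g(2-g)]$. At the density $g=1$ of the original problem, this rule tells everybody to wait forever. A finite system nevertheless has a best patience. How fast is a fully loaded system at that patience, and how much time is lost when agents can only move to neighboring sites?

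Simulations show that utilization tends to one as $p\to1$, with a diverging convergence time [3]. They also indicate that full utilization takes linear time under a different rule, which singles out the agent who was served [4]. Rigorous work knows model B as the *lazy dispersion process*. On the complete graph, Cooper et al. [5] proved fast absorption below the density $(1+p)/2$ and slow absorption above it. Their upper bound does not reach $g=1$, and their lower bound is trivial when $1-p$ is of order $1/N$. The critical window at $p=0$, $g\approx1/2$ on the complete graph was resolved in [6,7]. Dispersion times have also been studied when settled particles never move again [8], and laziness has been optimized for related processes on small networks [9]. We know of no earlier determination of the optimum for model B at $g=1$.

In this paper we solve the problem for the recovery from a finite random perturbation, with $p\ge N^{-1/2}$. To leading order, no time is lost on lattices of dimension $d\ge2$. This includes $d=2$, where a random walk needs order $N\log N$ steps to find an empty site.

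The heuristic reason is as follows. Put $v=1-p$. A surplus agent finds a given empty site at rate $2v/(NG)$. Two agents leave a site together at rate $v^2$, and the new empty site lasts only if both escape from it, which has probability $G^{-2}$. Both effective rates depend on the graph only through $v/G$, so a change of patience compensates for a change of graph. A similar ratio governs activated random walk at high sleep rate [10]. Mean field limits on tori are classical for coalescing walks [11], but there $G$ remains in the time scale.

The proof must handle the parallel update, which is not abelian, and the many short-lived empty sites. We use the instruction stacks and least action principle of [12,13], and the description of unit density dynamics by excursions from [14]. A different comparison of a sandpile with activated random walk appears in [15]. The constant is computed from products, over all agents, of mean hitting times.

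Section II defines the model and Sec. III states the results. Section IV contains the proofs, and Sec. V discusses what remains open.

## II. The model

Take a connected vertex-transitive graph with $N$ sites and no loops, and let $P$ be the transition matrix of its simple random walk. There are $N$ agents, of whom $\eta_t(x)$ are at site $x$ at time $t$.

A site is *active* if $\eta_t(x)\ge2$, and a *hole* if $\eta_t(x)=0$. At each step, every agent on an active site independently stays with probability $p$, or jumps to a uniform neighbor with probability $v=1-p$. Lone agents stay. A site is *vacated* in a step if it was occupied and all its agents leave, whether or not others arrive.

We use the finite version of the perturbation considered in [2]. Fix $\nu\ge1$, start from $\eta\equiv1$, and choose $2\nu$ distinct sites uniformly at random. Empty $\nu$ of them and put a second agent on each of the others. The *recovery time* $T$ is the first time at which $\eta_t\equiv1$, and $J$ is the total number of jumps. For $0<p<1$ the state $\eta\equiv1$ is accessible from every configuration, so $T$ has finite moments.

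Let $0=\lambda_0<\lambda_1\le\dots\le\lambda_{N-1}\le2$ be the eigenvalues of $I-P$, and put

$$G=\frac1N\sum_{j\ge1}\frac1{\lambda_j},\qquad K=NG,\qquad \theta=\frac{Nv}{2G}.$$

Here $K$ is the mean time a walk takes to hit a uniformly chosen site. We consider sequences of graphs with $N\to\infty$ such that, for some $c_0>0$,

$$\lambda_j\ge c_0\,j/N\quad\text{for all }j,\qquad \lambda_1K\to\infty. \tag{1}$$

In particular, $1/4\le G\le C\log N$.

## III. Results

Define

$$\Delta_k(\theta)=\sum_{j\ge0}\frac{(k-1)!\,\theta^j}{(k+j)\,(k+j)!},\qquad F_\nu(\theta)=\frac1{4\theta}\sum_{k=1}^{\nu}\Delta_k(\theta).$$

The function $F_\nu$ is a positive combination of $\theta^{-1},1,\theta,\theta^2,\dots$. It is therefore strictly convex, diverges at $0$ and $\infty$, and has a unique minimizer $\theta_\nu^*$.

**Theorem.** *Take vertex-transitive graphs satisfying (1), fix $\nu$, and let $p=p_N\in[N^{-1/2},1)$.*

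*(a) If $\theta\to\theta_0\in(0,\infty)$, then $\mathbb ET/N^2\to F_\nu(\theta_0)$.*

*(b) If $\theta\to0$ or $\theta\to\infty$, then $\mathbb ET/N^2\to\infty$.*

*(c) Consequently,*

$$\inf_{N^{-1/2}\le p<1}\mathbb ET=\big(F_\nu(\theta^*_\nu)+o(1)\big)N^2 .$$

*A sequence $p_N$ in this range attains this asymptotic value if and only if $1-p_N\sim2\theta_\nu^*G/N$.*

For one displaced agent,

$$F_1(\theta)=\frac1{4\theta^2}\int_0^\theta\frac{e^y-1}{y}\,dy,\qquad \theta_1^*=2.493\ldots,\qquad F_1(\theta_1^*)=0.2232\ldots$$

### A. Mean field case

On the complete graph, $\lambda_j=N/(N-1)$ for $j\ge1$. Thus (1) holds and $G\to1$. Condition (1) also holds on vertex-transitive expanders.

### B. Lattice cases

On $(\mathbb Z/L\mathbb Z)^d$ the eigenvalues are $d^{-1}\sum_i[1-\cos(2\pi n_i/L)]$, so $\lambda_j\ge c_d(j/N)^{2/d}$. For $d\ge3$, $G$ converges to the Green function of $\mathbb Z^d$ at the origin. For $d=2$, $G\sim\pi^{-1}\log N$. In both cases (1) holds. It fails for $d=1$.

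| Geometry | $G$ | Optimal $1-p$ | Least $\mathbb ET$ |
|---|---|---|---|
| Mean field | $1$ | $4.99/N$ | $0.2232\,N^2$ |
| $d=3$ | $1.516$ | $7.56/N$ | $0.2232\,N^2$ |
| $d=2$ | $\pi^{-1}\log N$ | $1.59\,(\log N)/N$ | $0.2232\,N^2$ |

*Table I. Leading behavior for $\nu=1$, with rounded constants.*

## IV. Analytical treatment

By passing to subsequences, we may assume that $G$ is bounded or tends to infinity. Throughout, $N$ is large and constants may depend on $\nu$ and $c_0$.

Call a quantity *tame* if it is $O(\log^C(2+G))$ for some $C$. Call it *negligible* if its product with every tame quantity tends to zero. For bounded $G$, these words mean $O(1)$ and $o(1)$.

### A. Near and far sites

Let $Z$ be the inverse of $I-P$ on functions of sum zero, extended by zero on constants. It is positive semidefinite with diagonal $G$, so $|Z(x,y)|\le G$. We use three standard facts about the walk [16]:

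- The mean hitting time of $y$ from $x$ is $H(x,y)=N[G-Z(x,y)]\le2K$.
- The length $\ell$ of an excursion from $x$ back to $x$ satisfies $\mathbb E\ell=N$ and $\mathbb E\ell^2=N(2K+1)$.
- The excursion visits $y\ne x$ with probability $N/[2H(x,y)]$.

For $\delta>0$, put $s=\delta^6N$ and $R=[(1+s^{-1})I-P]^{-1}$. This matrix is symmetric, has nonnegative entries and has row sums $s$. The matrix with entries $Z(x,y)-R(x,y)+s/N$ is positive semidefinite. Its entries are therefore bounded in absolute value by its diagonal,

$$D=\sum_{j\ge1}\frac1{N\lambda_j(1+\delta^6N\lambda_j)}.$$

If $G\to\infty$, choose $\delta=1/G$. Then $D=O(\log G)$ by (1). If $G$ is bounded, then $N\lambda_1\to\infty$, and dominated convergence gives $D\to0$ for each fixed $\delta$. In that case let $\delta\to0$ so slowly that $D\to0$ and $s\ge1$. In both cases,

$$\zeta:=(\delta+\delta^6+D)/G\quad\text{and}\quad\delta^5G^4\quad\text{are negligible}.$$

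Call $x$ and $y$ *near* if $R(x,y)>\delta$, and *far* otherwise. Each site is near itself, since $R(x,x)\ge1/2$, and is near at most $s/\delta=\delta^5N$ sites. Moreover,

$$Z(x,y)\ge-\zeta G\ \text{ for all pairs},\qquad |Z(x,y)|\le\zeta G\ \text{ for far pairs}. \tag{2}$$

**Lemma 1.** *Let $\rho$ be the number of sites other than $x$ visited by an excursion from $x$. For fixed $\alpha\in(0,1)$,*

$$\mathbb E\rho\sim\frac N{2G},\qquad \mathbb E[\rho;\rho\le\alpha N]\le(\alpha+o(1))\frac N{2G}.$$

*In particular, $\mathbb P(\rho>N/2)\ge1/(5G)$.*

*Proof.* By (2), each far site is visited with probability $(1+o(1))/(2G)$. The near sites number $o(N/G)$. This gives the first claim.

Let $q(y,x)$ be the probability that a walk from $y$ visits at most $\alpha N$ sites before hitting $x$. Listing sites in order of discovery gives $\sum_{x\ne y}q(y,x)\le\alpha N$. By transitivity, $\sum_{y\ne x}q(y,x)\le\alpha N$ too. The strong Markov property gives

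$$\mathbb P(y\text{ visited},\ \rho\le\alpha N)\le\mathbb P(y\text{ visited})\,q(y,x).$$

Summing over $y$ proves the second claim. The last follows by taking $\alpha=1/2$ and using $\rho\le N$. ∎

### B. The number of jumps

Consider a site with $n\ge2$ agents and no arrivals. Its occupation eventually stops at $0$ or $1$. The probability $\pi_n$ of stopping at $0$ satisfies

$$v/14\le\pi_n\le v. \tag{3}$$

To see this, put $\epsilon=-\log p\ge v$ and write the departure times as $\lceil E_i/\epsilon\rceil$, with independent unit exponentials $E_i$. The site empties exactly when the last two times coincide. Let $Y$ be the distance from the second largest $E_i$ up to the next multiple of $\epsilon$. The gap between the two largest is a unit exponential independent of $Y$, so $\pi_n=\mathbb E[1-e^{-Y}]\le v$.

The second largest $E_i$ is a sum of independent exponentials of rates $2,\dots,n$, so its density is unimodal and at most $2$. The density of $Y$ is then at most $\epsilon^{-1}+2\le3/v$. Hence $\pi_n\ge\frac12(1-e^{-v/6})\ge v/14$.

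**A construction of the dynamics.** Give each site a stack of independent uniform neighbors, and send the $j$th agent leaving that site to the $j$th entry. An *odometer* $u$ specifies how many entries have been used at each site. The *count* $b_u(x)$ is $\eta_0(x)$ plus the number of used entries pointing to $x$. It is nondecreasing in $u$, and the resulting configuration is $b_u-u$. Call $u$ *balanced* if $b_u-u\equiv1$.

Also take independent uniform marks $\omega(x,b)\in[0,1]$, $b\ge1$. Suppose the count at $x$ takes a new value $b$, possibly at time zero, and $x$ then holds $n\ge2$ agents. Draw a plan of its future departures in the absence of arrivals. Condition the plan to stop at $0$ if $\omega(x,b)\le\pi_n$, and at $1$ otherwise. Follow it until the next arrival. Each plan uses a fresh mark and has the correct unconditional law, so this constructs the model.

Call $b$ *safe* at $x$ if $\omega(x,b)>v$. Call $b\ge2$ *forbidden* at $x$ if $b-1$ is safe and $\omega(x,b)\le v/14$. Let $U$ be the final odometer. It is balanced, and $J=\sum_xU(x)$.

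**Lemma 2.**

*(i) If $u$ is balanced and $u(x)+1$ is safe at every $x$, then $U\le u$.*

*(ii) The value $U(x)+1$ is never forbidden at $x$.*

*(iii) If $u\le U$ and $b_u(x)-u(x)\ge2$, then $u(x)<U(x)$.*

*Proof.* (i) Suppose the odometer at time $t$ is at most $u$. Then the count at $x$ is at most $u(x)+1$. If it is smaller, at most $u(x)$ agents can have left by time $t+1$. If it is equal, it is safe, so by (3) the site keeps an agent and the same bound holds. Induction on $t$ concludes.

(ii) When the count takes a forbidden value $b$, the site holds at least two agents. Indeed, either this happens at time zero, or two or more agents have just arrived, or the previous count was the safe value $b-1$ and the site kept an agent. By (3) the new plan empties the site, so another arrival must follow.

(iii) We have $u(x)\le b_u(x)-2\le b_U(x)-2=U(x)-1$. ∎

**Proposition 3.**

*(i) If $\theta$ stays in a compact subset of $(0,\infty)$, then $\mathbb ET^2=O(N^4)$.*

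*(ii) Uniformly in $0<p<1$, $\mathbb EJ\ge cNe^{p\theta/70}$.*

*Proof.* Both parts explore the stacks. First move the $\nu$ surplus agents, one after another, until each finds a hole. This gives a balanced odometer $u$.

We then maintain a set $\mathcal A$ of *awake* sites. A *test* removes a site $x$ from $\mathcal A$ and examines the value $u(x)+1$. If the test is positive, in a sense specified below, we move the agent at $x$ along the stacks until it returns to $x$. This uses fresh entries, so it is a random walk excursion. It leaves $u$ balanced and increases $u$ at every visited site. We stop when $\mathcal A$ is empty.

(i) Start with all sites awake. A test is positive if the value is not safe, and the excursion wakes every site it visits, including $x$. Each test uses a fresh mark and is positive with probability $v$. At the end, $U\le u$ by Lemma 2(i).

Fix $\beta>\max(1,64\sup\theta^2)$ and put $\alpha=\beta^{-1/2}$. Lemma 1 gives

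$$\mathbb E\big[1-e^{-\beta(\rho+1)/N}\big]\le\frac\beta N+\frac\beta N\mathbb E[\rho;\rho\le\alpha N]+\frac{\mathbb E\rho}{\alpha N}\le\frac{2\sqrt\beta}G.$$

A test therefore multiplies $e^{-\beta|\mathcal A|/N}$, in conditional mean, by at least

$$e^{\beta/N}\big(1-4\theta\sqrt\beta/N\big)\ge1+\beta/(4N).$$

Since $e^{-\beta|\mathcal A|/N}\in[e^{-\beta},1]$, the expected number of remaining tests is $O(N)$ from every state. So the total number $M$ of tests satisfies $\mathbb EM^2=O(N^2)$.

The jumps added by one test have mean $vN=O(G)$ and second moment $vN(2K+1)=O(GK)$. The lengths of the initial walks have second moments $O(K^2)$, because $H\le2K$. Wald's identities now give $\mathbb EJ^2=O(K^2)$.

In the original dynamics, designate one agent on an active site at each time $t<T$. Let $J'\le J$ count the steps in which the designated agent moves. Then $\mathbb E(J'-vT)^2\le v\mathbb ET=\mathbb EJ'$. Hence $\mathbb ET^2=O(K^2/v^2)=O(N^4)$.

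(ii) Start with $\mathcal A=\{x:u(x)\ge1\}$. A test is positive if the value is forbidden, and the excursion wakes every visited site except $x$. By Lemma 2(ii) and (iii), every move preserves $u\le U$.

Each test is positive with conditional probability at least $pv/14$. Indeed, the event that $b$ is forbidden at $x$ has that probability. It is independent of the stacks, of the marks at other sites, and of the tests of values at most $b-2$ at $x$. If $b-1$ was tested, that test was negative, because the value tested next after a positive test is larger by at least two. This negative result is implied by $b$ being forbidden, so conditioning on it can only raise the probability.

Whenever $|\mathcal A|\ge N/2$, at least $N/2$ more tests follow. By Lemma 1, the probability that none produces an excursion with $\rho>N/2$ is at most

$$\exp\Big(-\frac{pv}{14}\cdot\frac1{5G}\cdot\frac N2\Big)=e^{-p\theta/70}.$$

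Such an excursion restores $|\mathcal A|\ge N/2$. Also, since the initial holes are uniform, the first surplus agent leaves at least $N/2$ distinct sites with probability $2^{-\nu}+o(1)$. The expected number of walks of length at least $N/2$ is therefore at least $ce^{p\theta/70}$. ∎

### C. From jumps to time

Many jumps could take little time if many agents moved at once. The next bound limits this possibility.

**Proposition 4.** *If $v\to0$ and $\theta\ge1$, then*

$$\mathbb EJ\le CN\big(1+\theta^2G^3\,\mathbb ET/N^2\big).$$

*Proof.* Put $a_t(x)=\eta_t(x)\mathbf 1\{\eta_t(x)\ge2\}$ and $S=\mathbb E\sum_{t,x}a_t(x)$, so that $\mathbb EJ=vS$. Let $S_3$ be the same expectation restricted to terms with $\eta_t(x)\ge3$.

*Step 1: triple occupation is rare.* Let $\xi=\eta-1$ and $Q=\langle\xi,Z\xi\rangle$. Agents contribute independent increments to $\xi$. An agent on an active site $x$ contributes an increment with mean $-v(I-P)\mathbf 1_x$ and mean squared $Z$-norm $2v(1-1/N)$. The expected one-step change of $Q$ is therefore

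$$-2v\langle\xi,a\rangle+v^2\langle a,(I-P)a\rangle+\big[2v(1-1/N)-v^2\big]\sum_xa(x).$$

This is at most $\sum_xa(x)\big[v^2-v(2-v)(a(x)-2)\big]$. Since $Q_0\le4\nu^2G$ and $Q_T=0$, summing over time gives

$$S_3\le4\nu^2G/v+vS. \tag{4}$$

*Step 2: tokens.* At a given time, put a token on each of the $r$ sites with exactly two agents. In each later step, a token stays if both agents stay, follows the mover if exactly one leaves, and dies if both leave. At the end of the step it also dies unless its site holds exactly two agents and no other token.

We charge deaths to three kinds of event in the same step.

- A vacating kills at most one token. The expected number of vacatings is at most $v^2S/2$.
- Any other death on a site ending with at most two agents requires a *filling*, that is, an arrival at a site on which nobody stayed. A filling accounts for at most two such deaths. The number of fillings is $\nu$ plus the number of vacatings.
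- On a site ending with at least three agents, the remaining deaths number at most twice the arrivals there. After such an arrival, the agent and two given companions stay together for a mean time at least $1/(3v)$. So the expected number of these arrivals is at most $3vS_3$.

Give these events weights $1,2,2$, and let $\mathcal C$ be their total weight over the whole history. By (4),

$$\mathbb E\mathcal C\le CG+8v^2S. \tag{5}$$

*Step 3: numerous tokens die quickly.* Let a token stay in place in a step where both its agents leave, and continue every path independently after death. Living tokens occupy distinct sites. We thus obtain independent walks $X_1,\dots,X_r$ with kernel $\tilde P=I-2vp(I-P)$.

This kernel is positive semidefinite, so $\tilde P^t(x,y)\le\tilde P^t(x,x)$. For $w=\lfloor v^{-2}/5000\rfloor$, the spectral decomposition gives

$$\kappa:=\sum_{t<w}\tilde P^t(x,x)\le w/N+G/v,\qquad r_0:=4N\kappa/w=O(\theta G^2).$$

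Suppose $r\ge r_0$. Let $d_t(y)=\sum_i\mathbb P(X_i(t)=y)$. Put $\gamma_t(y)=1/d_t(y)$ if $d_t(y)\ge r/(2N)$, and $\gamma_t(y)=0$ otherwise. Define

$$Y_{ij}=\sum_{t<w}\gamma_t(X_i(t))\mathbf 1\{X_i(t)=X_j(t)\},\qquad L_i=\sum_{j\ne i}Y_{ij}.$$

The sites with $\gamma_t>0$ carry at least half the mass of $d_t$. Subtracting the terms $i=j$ gives

$$\mathbb E\sum_iL_i\ge wr/2-N\kappa\ge wr/4.$$

Given $X_i$, the $Y_{ij}$ with $j\ne i$ are independent, and their means sum to at most $w$. By the Markov property, $\mathbb E[Y_{ij}^2\mid X_i]\le(4N\kappa/r)\,\mathbb E[Y_{ij}\mid X_i]$. Hence $\mathbb EL_i^2\le2w^2$.

When two paths meet, at least one of their tokens is dead. So the set $\mathcal D$ of tokens dead by time $w$ satisfies $\sum_iL_i\le2\sum_{i\in\mathcal D}L_i$. The Cauchy–Schwarz inequality gives $\mathbb E|\mathcal D|\ge r/128$. For every $r$, therefore, $\mathbb E|\mathcal D|\ge(r-r_0)/128$.

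*Step 4: summation.* Start tokens at each time $t<T$. Each event lies in at most $w$ of the resulting time windows, so

$$\tfrac12(S-S_3)-r_0\mathbb ET\le128\,w\,\mathbb E\mathcal C.$$

By (4), (5) and the choice of $w$, we get $S\le C(r_0\mathbb ET+G/v^2)$. Multiplying by $v=2\theta G/N$ proves the claim. ∎

### D. The effective dynamics of the holes

Let $k_t$ be the number of holes. We compare it with the logistic branching process [17] whose generator is

$$\mathcal Lf(k)=\theta k\,[f(k+1)-f(k)]+k^2[f(k-1)-f(k)].$$

Call a configuration *scattered* if every active site holds two agents, and the holes and active sites are all pairwise far. Put $\sigma=0$ if $\eta_0$ is not scattered. Otherwise, let $\sigma$ be the end of the first step in which a site is vacated from a non-scattered configuration.

For an integer $m>\nu$, let $\tau$ be the earlier of $\sigma$ and the first time at which the configuration is scattered with $k_t=0$ or $k_t\ge m$. Then $\tau\le T$. Before $\sigma$ and up to $\tau$, new holes arise only at active sites of scattered configurations with $k<m$. So during this period the holes are pairwise far, $k_t\le2m$, and at most $4m$ agents are on active sites.

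**Proposition 5.** *Suppose that $\theta$ and $m$ are tame and that $\mathbb ET=O(N^2)$. Then $\mathbb P(\tau=\sigma)$ is negligible. Moreover, every polynomial $f$ of fixed degree with tame coefficients satisfies*

$$\mathbb E[f(k_\tau);\tau<\sigma]=f(\nu)+\frac{4\theta}{N^2}\,\mathbb E\sum_{t<\tau}\mathcal Lf(k_t)+o(1). \tag{6}$$

*Proof. Step 1: non-scattered times are rare.* Let $T'$ count the non-scattered times $t<\tau$. Regard a hole as one *defect*, and a site with $n\ge2$ agents as carrying $n-1$ mobile defects. Let $W$ be the sum, over unordered pairs of defects, of

$$\psi(x,y)=(ZR)(x,y)+sG\in[0,2sG].$$

Condition on the set of movers in a step. If no site is vacated, we may identify the movers with mobile defects. The new defects are then the displaced old ones, less those cancelled when holes are filled. Cancellation cannot increase $W$.

The matrix $\psi$ is symmetric and commutes with $P$. Entrywise,

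$$(I-P)\psi=R-s/N,\qquad (I-P^2)\psi\ge R-2s/N.$$

So a pair at $x,y$ containing a mover changes, before cancellation, by at most $-R(x,y)+2s/N$ in mean.

A non-scattered configuration contains a mobile defect near another defect. With probability at least $2v(1-v)^{4m}\ge v$, exactly one agent moves and it leaves that defect's site. We then identify it with that defect. Also, some agent moves with probability at most $4mv$. Some site is vacated with probability at most $2mv^2$, and afterwards $W\le Cm^2sG$. The drift of $W$ is therefore at most

$$-v\delta\,\mathbf 1\{\text{not scattered}\}+Cm^3(vs/N+v^2sG).$$

Since $W\ge0$ and $W_0\le CsG$, summation gives

$$\mathbb ET'\le C\delta^5N^2\big[\theta^{-1}+m^3(1+\theta G^2)\big].$$

As $\delta^5G^4$ is negligible, we conclude that

$$(v^2+\theta/N^2)\,\mathbb ET'\ \text{ is negligible}. \tag{7}$$

Thus $\mathbb P(\tau=\sigma)\le C\delta^5+2mv^2\mathbb ET'$ is negligible as well.

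*Step 2: hitting times of sets.* Fix $j\ge1$ and a set $A$ of $j$ pairwise far sites. Let $H_A(x)$ be the mean hitting time of $A$ from $x$. Let $K_A$ be its average over $x$, and put $\phi_A=H_A/K_A$.

We have $(I-P)H_A=1-N\mu$, where $\mu$ is the probability measure on $A$ given by $N\mu(h)=1+PH_A(h)$. Hence $H_A=K_A-NZ\mu$. At $h\in A$, (2) gives $K_A/K=\mu(h)+O(\zeta)$. Summing over $h$ shows that $K_A/K$, and hence each $\mu(h)$, equals $1/j+O(\zeta)$. Therefore:

- $\phi_A\le1+O(\zeta)$ everywhere, and $\phi_A=1+O(\zeta)$ at sites far from all of $A$;
- off $A$, $\phi_A\ge1/K_A$ and $P\phi_A=\phi_A-1/K_A$;
- on $A$, $\phi_A=0$ and $P\phi_A=[1+O(\zeta+1/N)]/G$.

*Step 3: products over agents.* With $0^0=1$, define

$$\Pi_A(\eta)=\frac{\prod_x\phi_A(x)^{\eta(x)}}{\prod_{x\notin A}\phi_A(x)},\qquad \Psi_j=\sum_A\Pi_A,$$

where the sum runs over all sets of $j$ pairwise far sites. The function $\Pi_A$ vanishes unless $A$ consists of holes, and the factors of singly occupied sites cancel. So on scattered configurations with $k\le2m$,

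$$\Psi_j=\binom kj\,[1+O(m\zeta)]. \tag{8}$$

Agents move independently, so the mean of $\Pi_A$ after one step is a product over sites. A site $x$ with $n\ge2$ agents contributes

$$\frac{(\phi_A(x)-v/K_A)^n}{\phi_A(x)}\ \text{ if }x\notin A,\qquad \big(vP\phi_A(x)\big)^n\ \text{ if }x\in A.$$

The other sites keep their current factors.

First let $\eta$ be scattered. Only sets made of holes and active sites contribute to the drift of $\Psi_j$. Up to negligible relative errors:

- each of the $\binom kj$ sets of holes contributes $-2vkj/K$;
- each of the $k\binom k{j-1}$ sets with exactly one active site contributes $(v/G)^2$.

The remaining sets are tame in number and contribute $O((v/G)^4)$ each. Now

$$2v/K=4\theta/N^2,\qquad (v/G)^2=4\theta^2/N^2,$$

and this is where $G$ cancels. Since $\mathcal L\binom kj=\theta k\binom k{j-1}-kj\binom kj$, the drift of $\Psi_j$ equals

$$\frac{4\theta}{N^2}\Big[\mathcal L\binom kj+\text{negligible}\Big]. \tag{9}$$

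Next let $\eta$ be non-scattered, at a time before $\tau$. We take the mean only over steps in which no site is vacated, so only sets of holes contribute. Write $\phi=\phi_A(x)$. The factor $\phi^{n-1}$ of an active site is replaced by

$$\frac{(\phi-v/K_A)^n-v^n(\phi-1/K_A)^n}{\phi}.$$

This is nonnegative, and is smaller than $\phi^{n-1}$ by at most $n\phi^{n-2}v/K_A+v^2\phi^{n-1}$. Holes outside $A$ have factors $1+O(\zeta)$. Hence the drift of $\Psi_j(\eta_t)\mathbf 1\{t<\sigma\}$ is bounded in absolute value by a tame multiple of $v^2+\theta/N^2$. The same bound holds for $4\theta N^{-2}\mathcal L\binom kj$.

Sum the drifts up to $\tau$ and use (7), (8) and (9). This gives (6), with negligible error, for $f(k)=\binom kj$. Constant $f$ is covered by Step 1, and linear combinations give the general case. ∎

### E. The optimal patience

*Proof of Theorem (a).* Proposition 3(i) gives $\mathbb ET^2=O(N^4)$, so Proposition 5 applies for every fixed $m$. For $f(k)=k$ we have $\mathcal Lf\le\theta^2/4$. Thus (6) gives

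$$\limsup_N\mathbb P(\tau<T)\le\limsup_N\mathbb P(\tau<\sigma,\ k_\tau\ge m)\le C/m, \tag{10}$$

with $C$ independent of $m$.

The series $\Delta_k$ satisfies $k\Delta_k=1/k+\theta\Delta_{k+1}$ and $\Delta_k\le e^\theta/k^2$. Hence $f(k)=\sum_{i=1}^k\Delta_i$ is bounded, vanishes at $0$, and solves $\mathcal Lf=-1$ for $k\ge1$. Apply (6) to the polynomial that interpolates $f$ on $\{0,\dots,2m+1\}$. Together with (10), this gives

$$\limsup_N\big|\mathbb E\tau/N^2-F_\nu(\theta_0)\big|\le C/m.$$

Finally, $\mathbb E(T-\tau)\le[\mathbb ET^2\,\mathbb P(\tau<T)]^{1/2}$. Letting $N\to\infty$ and then $m\to\infty$ proves (a).

*Proof of (b).* Suppose that $\mathbb ET=O(N^2)$ along a subsequence. We first show that $\theta$ is tame.

If $v\ge N^{-1/4}$, then $p\ge N^{-1/2}$ gives $p\theta\ge cN^{1/4}/\log N$. Since $J\le NT$, this contradicts Proposition 3(ii) for large $N$. So $v\to0$. Whenever $\theta\ge1$, Propositions 3(ii) and 4 now give

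$$e^{\theta/140}\le C\theta^2G^3.$$

Thus $\theta=O(\log(2+G))$, and Proposition 5 applies.

If $\theta\to0$, take $m=\nu+1$. Let $f$ interpolate the indicator of $\{1,\dots,\nu\}$ on $\{0,\dots,2m+1\}$. The left side of (6) is zero and the right side tends to one, a contradiction.

If $\theta\to\infty$, take $m=\lceil2\theta\rceil$ and $f(k)=y^8$, where $y=k-\theta$. For $k\le2m$,

$$\begin{aligned}\mathcal Lf(k)&=k\big\{\theta[f(k+1)-2f(k)+f(k-1)]+y[f(k-1)-f(k)]\big\}\\&\le k\big\{C\theta(y^6+1)-7y^8\big\}\le C'\theta^5.\end{aligned}$$

On $\{\tau<\sigma\}$ we have $f(k_\tau)\ge\theta^8$. So (6) gives $\theta^8-(\theta-\nu)^8=O(\theta^6)$. This is impossible, since the left side is asymptotic to $8\nu\theta^7$.

*Proof of (c).* Every sequence of values of $\theta$ has a subsequence converging in $[0,\infty]$. Apply (a), (b) and the uniqueness of $\theta_\nu^*$. ∎

## V. Summary and discussions

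We have located the faster-is-slower optimum of model B at full occupancy, for recovery from a fixed number of random displacements and for $p\ge N^{-1/2}$. On vertex-transitive graphs satisfying (1), the optimal time is a constant times $N^2$, and the constant does not depend on the graph. A walk that often retraces its steps is slow to find an old hole, but quick to refill one it has just made. At the best patience these effects cancel to leading order.

Three cases are not covered. The first is $p<N^{-1/2}$. We expect recovery to be very slow there, but the bound of Proposition 3(ii) degenerates as $p\to0$. The second is the ring, where (1) fails. The heuristic of Sec. I suggests that the optimal time there is of order $N^2\log N$, but we have not proved this. The third is a fully random initial allocation. In low dimensions its last holes may be clustered, and it would be interesting to know whether the geometry then returns.
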